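# Server-Proximal Aggregation without a Descent Argument: Short Proofs of the Task-Uniform and Backward-Transfer Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model trained on a sequence of domains must learn each new domain without revisiting old data. For this setting, Xu and Li (2026a) proposed `SPECIAL`, which pulls each aggregated model toward the model of the preceding task. Their main theorem bounds the gradient of the cumulative loss, and its proof is a long descent analysis of local updates and client sampling. We derive the theorem, with its exact constants, from a one-line induction, the triangle inequality and Cauchy–Schwarz. The argument gives more: (i) the bound holds at *every round of every run*, (ii) its optimization term can be deleted, and (iii) it needs only two of the six assumptions and one of the three step-size conditions. We also shorten the proof of their backward-transfer theorem. Finally, we show that the $\mathcal O(\sqrt{E/(NT)})$ rate stated as a corollary of the main theorem holds only up to a constant residual.

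## 1. Introduction

In federated learning, clients train a common model while keeping their data local (McMahan et al., 2017). In federated domain-incremental learning (FDIL), the data also change from task to task, and the model is judged on all tasks seen so far. The `SPECIAL` algorithm of Xu and Li (2026a) limits forgetting by averaging each round's result with an *anchor*, the final model of the previous task.

Their main result is a *task-uniform* bound, Theorem 4.10. (Decimal statement numbers always refer to their paper.) It says that the smallest expected squared gradient of the cumulative loss over $T$ rounds is at most an optimization term plus an explicit residual $\Psi$. The only earlier proof we know is theirs. It expands the loss over one round, invokes a client-drift lemma, compares full and partial participation through two second-moment identities, and telescopes. This leads us to ask:

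> *Which properties of the algorithm does the task-uniform bound actually require?*

It is enough that the updates are bounded and that the server contracts toward the anchor. Our contributions are as follows.

- **A short proof of the task-uniform bound (Theorem 3).** The iterates stay in a ball around the anchor, and the squared gradient is at most $\Psi$ throughout that ball. The whole proof is in Appendices B.2 and B.3 and relies on no earlier lemma.
- **A short proof of backward knowledge transfer (Theorem 1).** Treating the stochastic gradients one at a time recovers Theorem 4.7 without any calculation about client sampling.
- **The status of the stated rate (Corollary 4 and Proposition 5).** The rate in Corollary 4.12 holds if the constant part of $\Psi$ is kept. A one-dimensional example shows that it fails if that part is omitted.

## 2. Problem Formulation

There are $K\ge2$ tasks and $M$ clients. On task $i$, client $m$ has the loss $f_{i,m}(\theta)=\mathbb E_\xi f_{i,m}(\theta,\xi)$, where $\theta\in\mathbb R^d$ and $\xi$ is a local data sample. No convexity is assumed. The task losses and cumulative losses are

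$$
f_i=\frac1M\sum_{m=1}^M f_{i,m},\qquad f_{1:k}=\sum_{i=1}^k f_i .
$$

We study training on task $K$. It starts from $\theta_K^0$, the output of task $K-1$. Expectations are conditional on the training before task $K$, so $\theta_K^0$ is fixed. Throughout, we write

$$
G=\|\nabla f_{1:K-1}(\theta_K^0)\|.
$$

## 3. The `SPECIAL` Algorithm

We recall the algorithm of Xu and Li (2026a) on task $K$. Earlier tasks are handled in the same way, except that the first starts from a given point $\theta_0$ and uses no anchor. Fix learning rates $\gamma_L,\gamma_G>0$ and a proximal weight $\lambda>0$.

**Federated skeleton.** In round $t=0,1,\dots$, the server draws a uniformly random set $\mathcal S_K^t$ of $N$ distinct clients. Each of them sets $\theta_{K,m}^{t,0}=\theta_K^t$ and takes $E$ steps

$$
\theta_{K,m}^{t,e+1}=\theta_{K,m}^{t,e}-\gamma_L g_{K,m}^{t,e},\qquad g_{K,m}^{t,e}=\nabla f_{K,m}(\theta_{K,m}^{t,e},\xi_{K,m}^{t,e}).
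$$

Their average displacement is

$$
\Delta_K^t=-\frac{\gamma_L}{N}\sum_{m\in\mathcal S_K^t}\sum_{e=0}^{E-1}g_{K,m}^{t,e}. \tag{1}
$$

**Server-side proximal anchor.** The next model is the average of $\theta_K^t+\gamma_G\Delta_K^t$ and $\theta_K^0$ with weights $\frac1{1+\lambda}$ and $\frac{\lambda}{1+\lambda}$. Equivalently,

$$
\theta_K^{t+1}-\theta_K^0=\frac{(\theta_K^t-\theta_K^0)+\gamma_G\Delta_K^t}{1+\lambda}. \tag{2}
$$

## 4. Theoretical Analysis

After the assumptions, we treat backward knowledge transfer (BKT) and then the main, task-uniform bound. Neither result depends on the other. Appendix B contains the proofs.

### 4.1 Assumptions

**Assumption 1 (Bounded gradients).** There is $B>0$ with $\|\nabla f_{i,m}(\theta,\xi)\|\le B$ for all $i,m,\theta,\xi$.

**Assumption 2 (Smoothness).** There is $L>0$ such that every $\nabla f_{i,m}$ is $L$-Lipschitz.

**Assumption 3 (Local noise).** Conditionally on everything that precedes the draw of $\xi_{K,m}^{t,e}$, the error $g_{K,m}^{t,e}-\nabla f_{K,m}(\theta_{K,m}^{t,e})$ has mean zero and expected squared norm at most $\sigma_L^2$.

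Assumption 1 makes every sample loss $B$-Lipschitz, and averaging preserves this property. Together with Assumption 2, this gives

$$
\|\nabla f_{K,m}\|\le B,\qquad \|\nabla f_K\|\le B,\qquad \nabla f_{1:k}\ \text{is } kL\text{-Lipschitz}. \tag{3}
$$

Assumption 3 combines Assumptions 4.3 and 4.4, and we use it only for BKT. Xu and Li also assume $\|\nabla f_{i,m}-\nabla f_i\|\le\sigma_G$ and $\|\nabla f_i-\nabla f_j\|\le\sigma_T$. We need neither condition, and we keep these two symbols only to reproduce their bound.

### 4.2 Backward Knowledge Transfer Analysis

The following is Theorem 4.7, with rounds and local steps indexed from zero as in the algorithm.

**Theorem 1 (BKT).** *Let Assumptions 1–3 hold, and fix $t\ge1$ and $\epsilon\in(0,1)$. Suppose that, for $0\le\tau<t$, $m\in\mathcal S_K^\tau$ and $0\le e<E$,*

$$
\big\langle\nabla f_{1:K-1}(\theta_K^0),\nabla f_{K,m}(\theta_{K,m}^{\tau,e})\big\rangle\ge\epsilon G\,\|\nabla f_{K,m}(\theta_{K,m}^{\tau,e})\|. \tag{4}
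$$

*If $\gamma_L\le\dfrac{2\epsilon G\sqrt{\lambda^2+2\lambda}}{BLEt\sqrt{ME}}$ and $\gamma_G\le\dfrac1{\sqrt N(K-1)}$, then*

$$
\mathbb E f_{1:K-1}(\theta_K^t)\le f_{1:K-1}(\theta_K^0)+\frac{2\epsilon^2\sigma_L^2G^2}{(K-1)tEMNLB^2}.
$$

**Implications.** The proof never uses the distribution of $\mathcal S_K^\tau$. The bound therefore holds for any rule that selects $N$ clients per round on the basis of the past.

**Remark (Relation to prior BKT proofs).** Condition (4) comes from Lin et al. (2022, Theorem 2). We follow Xu and Li in expanding the earlier-task loss at $\theta_K^0$ and using alignment to absorb the quadratic term. The simplification is to do this separately for each gradient actually computed, which makes their Lemmas C.7 and C.8 unnecessary.

### 4.3 Task-Uniform Bound for `SPECIAL`

The main theorem uses just one property of the trajectory.

**Lemma 2 (Invariant ball).** *Under Assumption 1, every run satisfies*

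$$
\|\theta_K^t-\theta_K^0\|\le r:=\frac{\gamma_G\gamma_LEB}{\lambda}\qquad\text{for all }t\ge0.
$$

Set $D=\gamma_LELB/\lambda$. After regrouping, the residual of Theorem 4.10 is exactly

$$
\Psi=\frac{2K}{K-1}\big(G^2+D^2+KB^2+R\big), \tag{5}
$$

where

$$
\begin{aligned}
R={}&3\eta\rho EK\,(4\sigma_G^2+B^2)+5\gamma_L^2KEL^2(1+12\eta\rho E)(\sigma_L^2+6E\sigma_G^2)\\
&+\frac{3\eta\sigma_L^2}{2N}+\frac{3\eta(K-1)^2E}{K}\Big(\frac12+4\rho\Big)\sigma_T^2 .
\end{aligned}
$$

Here $\eta=\frac{\gamma_G\gamma_LL}{1+\lambda}$ and $\rho=\frac{M-N}{N(M-1)}$, with $\rho=0$ if $M=1$. All we use about $R$ is that $R\ge0$.

**Theorem 3 (Task-uniform bound).** *Let Assumptions 1 and 2 hold, and let $\gamma_G\le\frac1{K-1}$. Then every run satisfies*

$$
\|\nabla f_{1:K}(\theta_K^t)\|^2\le(G+D+B)^2\le\Psi\qquad\text{for all }t\ge0. \tag{6}
$$

*In particular, if $\theta_K^*$ minimizes $f_{1:K}$, then for every $T\ge1$,*

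$$
\min_{t\in[T]}\mathbb E\|\nabla f_{1:K}(\theta_K^t)\|^2\le\frac{f_{1:K}(\theta_K^0)-f_{1:K}(\theta_K^*)}{\frac{1-1/K}{2(1+\lambda)}E\gamma_G\gamma_LT}+\Psi. \tag{7}
$$

**Implications.** Inequality (7) is the conclusion of Theorem 4.10, with the same constants. That theorem also requires $\gamma_L\le\frac1{8EL}$ and $\gamma_G\gamma_L\le\frac{1+\lambda}{3EL}$, and both conditions can be dropped. Inequality (6) is stronger than (7). It covers the last iterate, holds for every choice of clients and samples, and has no optimization term.

**Remark (Novelty and relation to prior analyses).** The radius in Lemma 2 is that of Xu and Li's Lemma 4.9. We prove it by the induction familiar from decoupled weight decay (Xie and Li, 2024, Lemma 3.1). Xu and Li also compare $\nabla f_{1:K-1}(\theta_K^t)$ with its initial value, inside one term of their expansion. Our observation is that these two estimates already imply the whole theorem.

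The new proof also covers step sizes that the original argument misses. Step $(c_{12})$ of that argument needs $30K\gamma_L^2L^2E^2\le\frac12$, which fails at the permitted value $\gamma_L=\frac1{8EL}$ for every $K\ge2$.

Corollary 4.12 specializes the theorem to the schedule

$$
\gamma_L=\frac{\lambda}{\sqrt{KT}\,EL},\qquad\gamma_G=\frac{\sqrt{NE}}{(K-1)\lambda L}. \tag{8}
$$

As $T\to\infty$ under (8), the residual $\Psi$ decreases to the positive constant $\Psi_0=\frac{2K}{K-1}(G^2+KB^2)$.

**Corollary 4.** *Under the hypotheses of Theorem 3 and the schedule (8), every run satisfies*

$$
\|\nabla f_{1:K}(\theta_K^t)\|^2\le\Big(G+B+\frac{B}{\sqrt{KT}}\Big)^2\le\Psi_0\qquad\text{for all }t\ge0.
$$

Thus, if Corollary 4.12 is read as the bound $\Psi_0+\mathcal O(\sqrt{E/(NT)})$, it holds even without the second term. Section 5 treats the reading in which $\Psi_0$ is omitted.

### 4.4 Intuitions and Proof Sketch

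Split the cumulative gradient as

$$
\nabla f_{1:K}(\theta_K^t)=\underbrace{\nabla f_{1:K-1}(\theta_K^0)}_{\text{earlier tasks at the anchor}}+\underbrace{\nabla f_{1:K-1}(\theta_K^t)-\nabla f_{1:K-1}(\theta_K^0)}_{\text{drift}}+\underbrace{\nabla f_K(\theta_K^t)}_{\text{current task}}. \tag{9}
$$

The three parts have norms at most $G$, $D$ and $B$, and $\Psi$ contains the square of each with a large enough coefficient.

The decisive term is $KB^2$. It enters the original analysis because the anchor's pull is treated as an error, and that pull can be as large as a full round of gradient steps. Once the bound contains this term, there is no need to show progress on the current task. The estimates for descent, local drift and sampling variance can then all be omitted.

## 5. An Example with a Non-Vanishing Residual

As printed, Corollary 4.12 says that the left side of (7) is $\mathcal O(\sqrt{E/(NT)})$ under (8) whenever $G$ is bounded. This does not follow from (7), because $\Psi\ge\Psi_0>0$. The next result shows that the statement itself is false.

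**Proposition 5.** *Fix $K\ge2$, $N\le M$, $E$ and $\lambda>0$. Let $d=1$ and $\theta_0=0$, and give every client and every sample the loss*

$$
f_{i,m}(\theta,\xi)=1-\cos\theta\quad(i<K),\qquad f_{K,m}(\theta,\xi)=1+\sin\theta.
$$

*All six assumptions of Xu and Li hold with $B=L=1$, and $G=0$. Under the schedule (8),*

$$
\lim_{T\to\infty}\ \min_{t\in[T]}\mathbb E\|\nabla f_{1:K}(\theta_K^t)\|^2=1.
$$

**Implications.** If $\lambda\ge\sqrt{NE}$, the schedule also meets all three step-size conditions of Theorem 4.10 for large $T$. Imposing those conditions therefore does not restore the rate. The limit equals $(G+B)^2$, so the first inequality in (6) is asymptotically an equality in this example.

## 6. Conclusion and Limitations

The task-uniform bound for `SPECIAL` follows from the fact that the anchor confines the iterates to a ball. The BKT bound follows from one estimate applied to each stochastic gradient. Both proofs keep the original constants. Like the original theorems, they rely on uniformly bounded gradients. Theorem 3 guarantees stability, and Proposition 5 shows that its hypotheses do not guarantee convergence to a stationary point of the cumulative loss. Our results do not address the empirical performance of the algorithm.

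## Appendix A. Related Work

### A.1 Continual Learning

Lin et al. (2022) analyze two centralized tasks under gradient alignment. Their non-convex bound for the joint loss already has a residual proportional to the squared initial gradient of the old task. Yin et al. (2020) view regularization as an approximation of earlier losses, and their convergence bounds retain the approximation error. Proposition 5 illustrates a similar obstruction for the server-side anchor.

### A.2 Federated Continual Learning

The original proof of Theorem 4.10 builds on the single-task analysis of Yang et al. (2021) and uses its client-drift lemma. Xu and Li (2026b) later prove retention and stationarity bounds for a replay-based method. That work concerns a different algorithm and a weighted stationarity criterion.

## Appendix B. Complete Proofs

### B.1 Proof of Theorem 1

The first $t$ rounds compute $n=tNE$ stochastic gradients. List them as $g_1,\dots,g_n$, ordered by round, then by client, then by local step. Let $h_j$ be the exact local gradient that $g_j$ estimates. Unrolling (1) and (2) gives

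$$
\theta_K^t-\theta_K^0=-\sum_{j=1}^n a_jg_j,\qquad a_j=\frac{\gamma_G\gamma_L}{N(1+\lambda)^{t-\tau}}\ \text{ if } g_j \text{ belongs to round }\tau.
$$

The weights $a_j$ are deterministic. Put $c=(K-1)Ln/2$. Since $\sum_{s\ge1}(1+\lambda)^{-2s}=1/(\lambda^2+2\lambda)$, the step-size conditions give

$$
\sum_{j=1}^n a_j^2\le\frac{\gamma_G^2\gamma_L^2E}{N(\lambda^2+2\lambda)}\le\frac1M\Big(\frac{\epsilon G}{cB}\Big)^2. \tag{10}
$$

In particular, $ca_jB\le\epsilon G$ for every $j$.

By (3), $f_{1:K-1}$ is $(K-1)L$-smooth. Combining this with $\|\sum_ja_jg_j\|^2\le n\sum_ja_j^2\|g_j\|^2$ yields

$$
f_{1:K-1}(\theta_K^t)-f_{1:K-1}(\theta_K^0)\le\sum_{j=1}^n\Big(-a_j\langle\nabla f_{1:K-1}(\theta_K^0),g_j\rangle+ca_j^2\|g_j\|^2\Big).
$$

Condition on everything before the $j$th sample is drawn. By Assumption 3 and (3), $g_j$ has mean $h_j$ and second moment at most $\|h_j\|^2+\sigma_L^2\le B\|h_j\|+\sigma_L^2$. By (4), the $j$th summand therefore has conditional mean at most

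$$
a_j\|h_j\|\,(ca_jB-\epsilon G)+ca_j^2\sigma_L^2\le ca_j^2\sigma_L^2.
$$

Taking expectations, summing over $j$ and applying (10), we obtain

$$
\mathbb E f_{1:K-1}(\theta_K^t)-f_{1:K-1}(\theta_K^0)\le\frac{\epsilon^2\sigma_L^2G^2}{cMB^2}=\frac{2\epsilon^2\sigma_L^2G^2}{(K-1)tEMNLB^2}.\qquad\blacksquare
$$

### B.2 Proof of Lemma 2

By (1) and Assumption 1, $\|\gamma_G\Delta_K^t\|\le\gamma_G\gamma_LEB=\lambda r$. The claim is trivial at $t=0$. If it holds at $t$, then (2) gives

$$
\|\theta_K^{t+1}-\theta_K^0\|\le\frac{r+\lambda r}{1+\lambda}=r.\qquad\blacksquare
$$

### B.3 Proof of Theorem 3

Apply the triangle inequality to (9). By (3), Lemma 2 and $(K-1)\gamma_G\le1$,

$$
\|\nabla f_{1:K}(\theta_K^t)\|\le G+(K-1)Lr+B\le G+D+B.
$$

Cauchy–Schwarz for the vectors $(1,1,K^{-1/2})$ and $(G,D,K^{1/2}B)$ gives

$$
(G+D+B)^2\le\Big(2+\frac1K\Big)\big(G^2+D^2+KB^2\big)\le\Psi,
$$

where the last step uses (5), $R\ge0$ and $2+\frac1K\le2+\frac2{K-1}=\frac{2K}{K-1}$. This proves (6). Taking expectations gives (7), because the first term on its right side is nonnegative. $\blacksquare$

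### B.4 Proof of Corollary 4

Under (8), $D=B/\sqrt{KT}$, so the first inequality follows from (6). Since $D\le B$, Cauchy–Schwarz gives

$$
(G+D+B)^2\le(G+2B)^2\le\Big(1+\frac4K\Big)(G^2+KB^2)\le\Psi_0.
$$

The last step holds because $2K^2-(K+4)(K-1)=K^2-3K+4>0$. $\blacksquare$

### B.5 Proof of Proposition 5

Every loss has first and second derivatives bounded by $1$ in absolute value, so we may take $B=L=1$ and $\sigma_T=2$. The gradients are exact and the clients are identical, so any positive $\sigma_L$ and $\sigma_G$ are valid. The function $f_{1:K}$ is continuous and periodic, and hence has a minimizer.

The first $K-1$ losses have zero derivative at $\theta_0=0$, so the algorithm does not move during those tasks. Thus $\theta_K^0=0$, $G=0$ and $f_{1:K}'(0)=1$. By (3), Lemma 2 and (8), for all $t$,

$$
|f_{1:K}'(\theta_K^t)-1|\le Kr=\frac{\sqrt{KNE}}{(K-1)\lambda\sqrt T}.
$$

The right side does not depend on $t$ and tends to $0$ as $T\to\infty$. $\blacksquare$
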